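# Nonparametric classification with features missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sell, Berrett and Cannings showed that a low-order anova decomposition of the regression function allows classification at a dimension-free rate, even when no training case is complete. We show that their assumption on the missingness cannot be replaced by the assumption that features are missing at random. We consider Hölder interactions of order at most $k$, a margin condition, and features whose distribution is comparable to a regular product measure on the unit cube. The missingness mechanism is unknown, does not involve the label, and is within a constant factor of missing completely at random. If the observation pattern has a fixed exchangeable distribution and no case is complete, then uniformly consistent classification is possible exactly when the number of observed features takes at least $k$ distinct nonzero values. In particular, it is impossible with pairwise interactions when every case lacks just one of three or more features, although the regression function is then identified. For exchangeable patterns we determine the minimax rate up to constants, subject to a restriction on very incomplete cases when $k\ge4$. It depends on the order statistics of the expected numbers of cases of each size, and is attained by a classifier that does not estimate the mechanism. Bounding a fixed number of derivatives of the mechanism does not restore a dimension-free rate.

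## 1. Introduction

The decision to take a measurement is often guided by measurements already taken, as when the result of one clinical test determines which test is ordered next. The standard model for this situation is that the data are *missing at random* (MAR; Rubin, 1976). We ask how well one can classify from such data when few or none of the training cases are complete.

Our starting point is the framework of Sell, Berrett and Cannings (2024), hereafter SBC. Let $X$ be a $d$-dimensional feature vector, $Y\in\{0,1\}$ its label and $O\subseteq[d]$ the set of observed coordinates. For $\omega\subseteq[d]$, let $\eta_\omega$ be the regression function of $Y$ on the coordinates $X^\omega$, and write $\eta=\eta_{[d]}$. The anova components $f_\tau$ are determined by
$$
\eta_\omega=\frac12+\sum_{\tau\subseteq\omega}f_\tau,\qquad \omega\subseteq[d].\tag{1}
$$
SBC assume that some of these components vanish and that, for each pattern $o$ in the data,
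$$
\mathbb P(Y=1\mid X^\omega,O=o)=\eta_\omega(X)\qquad\text{for all }\omega\subseteq o.\tag{2}
$$
They find the minimax rate up to logarithmic factors. It depends on the orders of the nonzero interactions and on the number of cases in which each is observed. The ambient dimension does not enter the exponent, and complete cases are not needed.

Condition (2) holds for data missing completely at random (MCAR), and for some mechanisms that are MAR or even missing not at random. A general MAR mechanism, with $\mathbb P(O=o\mid X,Y)=\pi_o(X^o)$, guarantees it only for $\omega=o$. One might hope that the difference is technical, since MAR with positive probabilities identifies the distribution of $(X^o,Y)$, and hence $\eta_\omega$ for all $\omega\subseteq o$.

Our main contribution is a family of lower bounds showing that the difference is fundamental. Suppose that $f_\tau=0$ for $|\tau|>k$. By (1), the map $o\mapsto\eta_o(x)$ is a polynomial of degree at most $k$ in the observation indicators. We can estimate its values at the patterns that occur, and at $\emptyset$ because all labels are seen. We want its value at $[d]$. For a broad class of pattern distributions, we prove that no method can compensate when this extrapolation problem has no unique solution.

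Theorem 1 treats exchangeable pattern distributions. Under the assumptions of Section 2, the effective sample size for interactions of order $r$ is
$$
N_r=n_d+\bigl(\text{the }(k-r+1)\text{th largest of }n_r,\dots,n_{d-1}\bigr),
$$
where $n_\ell$ is the expected number of cases with exactly $\ell$ observed features. For $k\geq4$, the matching upper bound requires $n_\ell=0$ for $2\le\ell\le k-2$. Thus main effects can be harder to learn than the highest-order interactions, which reverses the ordering found by SBC. Theorem 2 gives a consistency criterion for other pattern distributions, under a combinatorial condition. Theorem 3 shows that the ambient dimension enters the rate even for smooth mechanisms. The upper bounds are all attained by one classifier, introduced in Section 3. Proofs are in Section 4.

Identification under coarsening at random goes back to Gill, van der Laan and Robins (1997). Robins and Ritov (1997) showed that an identified marginal mean need not be uniformly estimable when the selection probabilities are unknown and irregular. We borrow their idea of hiding confounding in a randomly labelled fine partition. Their argument does not apply directly here, for two reasons. All $2^d$ regression functions in our problem must remain smooth and obey the anova constraints. Also, without complete cases, the identity $\sum_o\pi_o(x^o)=1$ severely restricts the mechanism. Indeed, Theorem 1 shows that MAR costs nothing in rate when $k=1$.

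More recently, Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) have studied nonparametric density estimation under non-monotone MAR. Berrett (2024) treats efficient estimation when missingness depends on always-observed variables. Minimax bounds with missing covariates are given by Risebrow and Berrett (2026) for linear regression, and by Ray Choudhury et al. (2026) for logistic regression under MCAR. The latter also use coupled random signs that reveal nothing unless enough coordinates are observed. Ma et al. (2024) and Caramanis, Kalavasis and Kouridakis (2026) prove lower bounds for mechanisms with a component that is missing not at random. All our mechanisms are exactly MAR.

We end this section with some notation. We identify patterns with subsets of $[d]=\{1,\dots,d\}$, write $x^j$ for the $j$th coordinate of $x$, and put $x^\omega=(x^j)_{j\in\omega}$. Unless stated otherwise, $c,C>0$ depend only on $d$ and on the constants $\alpha,\beta,\Gamma,C_{\rm S},C_{\rm L},C_{\rm M}$ below, and may change between appearances. We write $A\asymp B$ if $cB\le A\le CB$.

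## 2. Statistical setting and minimax results

Let $(X,Y,O)\sim Q$, where $X$ has distribution $\mu$ on $[0,1]^d$. We observe $(X_i^{O_i},Y_i,O_i)_{i\in[n]}$ for $n$ independent copies of this triple. The test point is fully observed, so the excess risk of a classifier $\hat C$ is
$$
\mathcal E(\hat C)=\int|2\eta(x)-1|\,\mathbb 1\bigl\{\hat C(x)\ne\mathbb 1\{\eta(x)\ge1/2\}\bigr\}\,d\mu(x).
$$
Fix a probability distribution $\lambda=(\lambda_o)_{o\subseteq[d]}$ and a constant $\Gamma>1$, which may be arbitrarily close to one.

**Definition 1 (missingness).** We require $\mathbb P(O=o)=\lambda_o$ and $\mathbb P(O=o\mid X,Y)=\pi_o(X^o)$ for every $o$. Here the $\pi_o$ are measurable, sum to one on $[0,1]^d$, and satisfy $\lambda_o/\Gamma\le\pi_o\le\Gamma\lambda_o$.

Let $K$ be a family of subsets of $[d]$ that contains every singleton and is closed under taking subsets. It plays the role of $\Omega_\star\cup L(\Omega_\star)$ in SBC. Let $k=\max_{\omega\in K}|\omega|$. Our main example is $K_k=\{\omega:|\omega|\le k\}$.

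**Definition 2 (anova structure and smoothness).** For $\beta\in(0,1]$ and $C_{\rm S}\ge1$, we require $f_\omega=0$ for $\omega\notin K$. For $\omega\in K$, we require a version of $f_\omega$ with $|f_\omega(x)-f_\omega(y)|\le C_{\rm S}\|x^\omega-y^\omega\|^\beta$ on $[0,1]^d$.

By the extension theorem of McShane (1934), it suffices to check this inequality on a set of full measure.

**Definition 3 (features).** For $C_{\rm L}\ge1$, we require $1/\Gamma\le d\mu/d\nu\le\Gamma$ for some product $\nu=\bigotimes_j\nu_j$ of probability measures on $[0,1]$. These must satisfy $\nu_j((u-r,u+r))\ge r/C_{\rm L}$ for $u\in\operatorname{supp}(\nu_j)$ and $r\in(0,1]$.

**Definition 4 (margin).** For $\alpha\ge0$ and $C_{\rm M}\ge1$, we require $\mu(|\eta-1/2|<t)\le C_{\rm M}t^\alpha$ for all $t>0$.

Let $\mathcal Q(K,\lambda)$ be the class of distributions satisfying Definitions 1–4, and let
$$
\mathcal R_n(K,\lambda)=\inf_{\hat C}\sup_{Q\in\mathcal Q(K,\lambda)}\mathbb E_Q\,\mathcal E(\hat C).
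$$
Given $O=o$, the density of $X$ with respect to $\nu$ is at least $\Gamma^{-2}$. The tail inequality of SBC therefore holds for every value of their tail parameter, with a suitable constant. So our distributions satisfy all their structural assumptions other than (2).

*Throughout, we assume that $\alpha\beta\le d$, and that $C_{\rm L}$ and $C_{\rm M}$ exceed constants depending only on $d$ and $\alpha$.* These conditions are used only for lower bounds.

Identification is not an obstacle in this model. Suppose that $Q$ and $Q'$ satisfy Definition 1 and give the same observed-data distribution. Their laws of $(X^o,Y)$ then satisfy $\pi_o\,dQ_o=\pi'_o\,dQ'_o$. Since both mechanisms sum to one, the ratio $R=\pi_O(X^O)/\pi_O'(X^O)$ has $\mathbb ER=\mathbb E(1/R)=1$. Hence $R=1$ almost surely, and $Q_o=Q'_o$ whenever $\lambda_o>0$. By (1), $\eta$ is identified if each $\omega\in K$ is contained in a pattern of positive probability.

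We call $\lambda$ *exchangeable* if $\lambda_o$ depends only on $|o|$. No symmetry is required of the mechanism or of $\mu$. Put $n_\ell=n\,\mathbb P(|O|=\ell)$ and, for $r\in[k]$, define $N_r$ as in the introduction. The order statistic is taken to be zero if the list is too short.

**Theorem 1.** *Let $1\le k\le d$, $n\in\mathbb N$, and let $\lambda$ be exchangeable. Then*
$$
\mathcal R_n(K_k,\lambda)\ \ge\ c\,\max_{r\in[k]}\,(1+N_r)^{-\frac{\beta(1+\alpha)}{2\beta+r}}.\tag{3}
$$
*If $\mathbb P(2\le|O|\le k-2)=0$, which is automatic for $k\le3$, then the reverse inequality holds with $C$ in place of $c$. Neither constant depends on $n$ or $\lambda$.*

The expected number of cases containing a given set of $k$ features is of order $N_k$. Thus the term $r=k$ in (3) corresponds to the light-tailed limit of the rate of SBC. The other terms are the price of replacing (2) by MAR.

**Example 1 (one feature missing).** Let $2\le k\le d-1$, and let $\lambda$ be uniform on the patterns of size $d-1$. Then $\eta$ is identified and every interaction is observed in a positive fraction of cases. Yet $N_1=0$, so the minimax excess risk is bounded away from zero for all $n$.

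**Example 2 (a small second sample).** Let $k=2$ and $d\ge3$, with $\lambda$ exchangeable. Suppose that $n_{d-1}=n-m$ and $n_\ell=m\le n/2$ for one other $\ell\in[d]$. Then
$$
\mathcal R_n(K_2,\lambda)\asymp n^{-\frac{\beta(1+\alpha)}{2\beta+2}}+(1+m)^{-\frac{\beta(1+\alpha)}{2\beta+1}}.
$$
The complete-data rate is recovered exactly when $m$ is at least of order $n^{(2\beta+1)/(2\beta+2)}$. The value of $\ell$ is irrelevant: cases with a single observed feature are as useful as complete ones. They cannot be manufactured by deleting entries, because deletion need not preserve MAR.

To treat other pattern distributions, we make the extrapolation problem precise. For $\omega\in K$, let
$$
\mathcal P_\omega=\operatorname{span}\bigl\{o\mapsto\mathbb 1\{\tau\subseteq o\}:\ \tau\in K,\ \tau\supseteq\omega\bigr\}.
$$
For a family $\mathcal Z$ of patterns, let $\operatorname{cl}_\omega(\mathcal Z)$ be the set of common zeros of all $P\in\mathcal P_\omega$ that vanish on $\mathcal Z$. For $K=K_k$ and $\omega=\emptyset$, this is the finite-degree closure of Nie and Wang (2015), taken within the Boolean cube.

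**Definition 5.** For $\theta\in(0,1]$, a pattern $o$ with $|o|\ge2$ is *$\theta$-flexible* if:

- the graph on $o$ whose edges are the pairs in $K$ is connected;
- for each $j\in o$, some pattern $o'$ satisfies $o\cap o'=o\setminus\{j\}$ and $\lambda_{o'}\ge\theta\lambda_o$.

The second requirement says that any one feature of $o$ can be missing while the others are observed.

**Theorem 2.** *Fix $K$ and $\lambda$, and let $\mathcal O=\{o:\lambda_o>0\}$. The following hold for all $n$, with constants that may also depend on $\lambda$.*

*(i) If $[d]\in\operatorname{cl}_\emptyset(\mathcal O\cup\{\emptyset\})$, then $\mathcal R_n(K,\lambda)\asymp n^{-\beta(1+\alpha)/(2\beta+k)}$.*

*(ii) If $[d]\notin\operatorname{cl}_\emptyset(\mathcal O\cup\{\emptyset\})$, and every $o\in\mathcal O$ with $|o|\ge2$ is $\theta$-flexible for some $\theta$, then $\mathcal R_n(K,\lambda)\ge c$.*

*(iii) If $\lambda$ is exchangeable and $\lambda_{[d]}=0$, then $\mathcal R_n(K_k,\lambda)\to0$ if and only if $|O|$ takes at least $k$ distinct nonzero values with positive probability.*

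Under MCAR, by contrast, consistency in (iii) requires only that $\mathbb P(|O|\ge k)>0$.

**Example 3 (one interaction per case).** Let $\mathcal O$ be the edge set of a graph on $[d]$ with minimum degree at least two, and let $K$ consist of these edges and their subsets. Every edge is flexible. The polynomial $P(o)=|o|-2\,\#\{e\in\mathcal O:e\subseteq o\}$ vanishes on $\mathcal O\cup\{\emptyset\}$ and is negative at $[d]$. So no classifier is uniformly consistent.

Flexibility cannot simply be omitted from (ii). For the path with edges $\{1,2\}$ and $\{2,3\}$, the same polynomial is negative at $[3]$. However, $\eta=\eta_{\{1,2\}}+\eta_{\{2,3\}}-\eta_{\{2\}}$, and since $X^2$ is never missing, each term can be estimated by local averaging.

Finally, we consider smooth mechanisms. For an integer $s\ge0$, define $\mathcal R_{n,s}(K,\lambda)$ by restricting the supremum to mechanisms for which each $\pi_o/\lambda_o$ with $\lambda_o>0$ is infinitely differentiable, with all partial derivatives of orders $1,\dots,s$ bounded in absolute value by one. Clearly $\mathcal R_{n,s}\le\mathcal R_n$.

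**Theorem 3.** *Let $2\le k\le\ell\le d-1$, and let $\lambda$ be uniform on the patterns of size $\ell$. Then, with $c$ also depending on $s$,*
$$
\mathcal R_{n,s}(K_k,\lambda)\ge c\,n^{-\frac{2s(1+\alpha)}{\ell-1}}.
$$

In Example 1, with $k=2$ and $\beta=s=1$, this bound is $n^{-2(1+\alpha)/(d-2)}$. It is slower than the complete-data rate $n^{-(1+\alpha)/4}$ once $d>10$. We do not claim that the exponent in Theorem 3 is sharp.

Our lower bounds concern uniform performance, and the distributions that establish them depend on $n$ and have disconnected supports. Heavy tails, label-dependent mechanisms and adaptation to $K$ are outside the scope of the upper bounds.

## 3. The balanced anova weights classifier

The classifier of SBC estimates each $f_\omega$ from all cases in which $\omega$ is observed, which can be biased without (2). We instead choose weights on the labels that balance all components at once. Choosing weights by their worst-case bias and variance is the principle of minimax linear estimation; see Donoho (1994) and, for treatment effects, Armstrong and Kolesár (2021).

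Let $\mathcal G$ be the class of functions
$$
g(x,o)=\sum_{\tau\in K,\ \tau\subseteq o}g_\tau(x^\tau),\tag{4}
$$
where $|g_\tau|\le1$ and $|g_\tau(x^\tau)-g_\tau(y^\tau)|\le\|x^\tau-y^\tau\|^\beta$. Note that $g(X_i,O_i)$ involves only observed coordinates.

> **Algorithm 1: the balanced anova weights (BAW) classifier.**
>
> *Input:* the training data, $K$, $\beta$ and a test point $x_0$.
>
> 1. For $w=(w_0,\dots,w_n)\in\mathbb R^{n+1}$, let
> $$\operatorname{Bias}(w)=\sup_{g\in\mathcal G}\Bigl|g(x_0,[d])-w_0g_\emptyset-\sum_{i=1}^nw_i\,g(X_i,O_i)\Bigr|.$$
> 2. Let $\hat w$ minimise $\Delta(w)=\operatorname{Bias}(w)^2+w_0^2/n+\sum_{i=1}^nw_i^2$.
> 3. Set $\hat\eta(x_0)=\hat w_0\bar Y+\sum_{i=1}^n\hat w_iY_i$, where $\bar Y$ is the mean of all labels.
>
> *Output:* $\hat C_{\rm BAW}(x_0)=\mathbb 1\{\hat\eta(x_0)\ge1/2\}$.

The objective is strongly convex in $w$ and jointly continuous in $w$, $x_0$ and the observed features. Its minimiser is therefore unique and measurable. The algorithm needs no bandwidth and no knowledge of $\lambda$, $\nu$, $\alpha$ or the mechanism.

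**Theorem 4.** *Let $m_\emptyset=n$ and $m_o=n\lambda_o$ for $o\ne\emptyset$. Fix $h\in(0,1]$, $\xi>0$ and a family $\mathcal S$ of patterns containing $\emptyset$ and $[d]$. For $\omega\in K$, put*
$$
\mathcal S_\omega=\{o\in\mathcal S:\ o\supseteq\omega,\ m_oh^{2\beta+|\omega|}\ge\xi\}.
$$
*If $\mathcal S\subseteq\operatorname{cl}_\omega(\mathcal S_\omega)$ for every $\omega\in K$, then, with $C$ also depending on $\xi$,*
$$
\sup_{Q\in\mathcal Q(K,\lambda)}\mathbb E_Q\,\mathcal E(\hat C_{\rm BAW})\le Ch^{\beta(1+\alpha)}.
$$

## 4. Proofs

### 4.1. The construction for the lower bounds

All our lower bounds follow from one result.

**Proposition 5.** *Let $\omega\in K$, and let $\mathcal Z$ be a family of supersets of $\omega$ with $[d]\notin\operatorname{cl}_\omega(\mathcal Z\cup\{\emptyset\})$. Let $\mathcal A=\{o\in\mathcal Z:|o|\ge2\}$. Suppose that every $o\in\mathcal A$ is $\theta$-flexible and has $|o|\ge\ell$, where $\ell\ge2$. Put $m=n\,\mathbb P(O\supseteq\omega,\ O\notin\mathcal Z)$. Then, with $c$ also depending on $\theta$ and $s$,*
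$$
\mathcal R_{n,s}(K,\lambda)\ge c\,\min\Bigl\{(1+m)^{-\frac{\beta}{2\beta+|\omega|}},\ n^{-\frac{2s}{\ell-1}}\Bigr\}^{1+\alpha}.
$$

Let $K_+=K\setminus\{\emptyset\}$. By assumption, we can choose a polynomial
$$
P(o)=\sum_{\tau\in K_+,\,\tau\subseteq o}c_\tau
$$
that vanishes on $\mathcal Z$, has $P([d])=1$, and has $c_\tau=0$ unless $\tau\supseteq\omega$. There are finitely many triples $(K,\omega,\mathcal Z)$. Fixing one choice for each, we may bound the $c_\tau$ in terms of $d$ alone.

The plan is to perturb each $f_\tau$ by a multiple of $c_\tau$. This changes $\eta$ but leaves $\eta_o$ unchanged for $o\in\mathcal Z$. To preserve the anova structure, the feature distribution must change too. We cancel that change, as seen through each pattern in $\mathcal Z$, by selection on auxiliary signs. We then encode those signs in the features so that the selection is MAR but cannot be learned from $n$ cases.

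#### 4.1.1. A model on finitely many signs

Let $w\in\{-1,1\}^{K_+}$. For $S\subseteq[d]$, write
$$
w_{[S]}=(w_\tau)_{\tau\subseteq S},\qquad \Sigma_S=\sum_{\tau\subseteq S}w_\tau,\qquad p_{t,S}=\prod_{\tau\subseteq S}(1-tc_\tau w_\tau),
$$
where $|t|\le1/2$. Throughout Section 4.1, $\tau$ ranges over $K_+$. We write $\mathsf E$ for expectation under independent uniform signs, and densities of signs are relative to that distribution.

**Lemma 6.** *For $o\in\mathcal A$, we can write $1-p_{t,o}=\sum_{j\in o}A_{o,j}$, where $A_{o,j}$ is a function of $w_{[o]}$ with $\|A_{o,j}\|_\infty\le C|t|$ and*
$$
\mathsf E\bigl(A_{o,j}\mid w_{[o\setminus\{j\}]}\bigr)=\mathsf E\bigl(A_{o,j}\Sigma_o\mid w_{[o\setminus\{j\}]}\bigr)=0.\tag{5}
$$

*Proof.* Let $\mathcal H_j$ be the space of functions of $w_{[o]}$ satisfying (5). Its orthogonal complement consists of the functions $\phi_j+\psi_j\Sigma_o$, where $\phi_j$ and $\psi_j$ depend only on $w_{[o\setminus\{j\}]}$.

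Suppose that $g$ has this form for every $j\in o$. For $j\in\tau\subseteq o$, the discrete derivative of $g$ in $w_\tau$ is $\psi_j$. Hence $\psi_i=\psi_j$ whenever $\{i,j\}\in K$, and by connectivity all the $\psi_j$ coincide. Their common value $\psi$ depends on no $w_\tau$, so it is constant. Likewise $g-\psi\Sigma_o$, which equals every $\phi_j$, is constant. Therefore $\sum_j\mathcal H_j=\{1,\Sigma_o\}^\perp$.

Now $\mathsf E(1-p_{t,o})=0$ and $\mathsf E\{(1-p_{t,o})\Sigma_o\}=tP(o)=0$, so the decomposition exists. For the bound, apply a fixed linear right inverse of the summation map to $1-p_{t,o}$, which has supremum norm at most $C|t|$. ∎

Let $\mathcal T=\{(o,j):o\in\mathcal A,\ j\in o\}$. For $e=(o,j)\in\mathcal T$, let $T_e=o\setminus\{j\}$, which is nonempty, and let $o'_e$ be a pattern supplied by Definition 5. Put
$$
D_e(w)=A_{o,j}\prod_{\tau\not\subseteq o}(1-tc_\tau w_\tau).
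$$
For $z\in\{-1,1\}^{\mathcal T}$ and $\varepsilon\in(0,1]$, define
$$
q_t(w,z)=p_{t,[d]}(w)+\frac1\varepsilon\sum_{e\in\mathcal T}z_eD_e(w),
$$
$$
\pi_S(z)=\lambda_S+\varepsilon\sum_{e=(o,j)\in\mathcal T}\lambda_oz_e\bigl(\mathbb 1\{S=o\}-\mathbb 1\{S=o'_e\}\bigr).\tag{6}
$$
Then $\mathsf Eq_t=1$, $\sum_S\pi_S=1$, and
$$
|q_t-1|\le C|t|/\varepsilon,\qquad|\pi_S-\lambda_S|\le C\varepsilon\lambda_S/\theta.\tag{7}
$$
Since $o\cap o_e'=T_e$, the function $\pi_S$ depends only on $z_{[S]}=(z_e:T_e\subseteq S)$. We will take $\varepsilon$ and $|t|/\varepsilon$ small, so that $q_t$ is a density and $\pi$ is a probability kernel.

**Lemma 7.** *Let $(W,Z)$ have density $q_t$, and let $\mathbb P(O=S\mid W,Z)=\pi_S(Z)$. For every $S\subseteq[d]$:*

*(i) $\mathbb E\{\sum_{\tau\not\subseteq S}(W_\tau+tc_\tau)\mid W_{[S]},Z_{[S]}\}=0$;*

*(ii) if $\omega\not\subseteq S$, then $(W_{[S]},Z_{[S]})$ is uniformly distributed;*

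*(iii) the measure $\mathbb P(O=S,\,W_{[S]}\in\cdot)$ has density $\lambda_S$ if $S\in\mathcal A$, and $\lambda_Sp_{t,S}$ otherwise. In particular, $\mathbb P(O=S)=\lambda_S$.*

*Proof.* For $e=(o,j)$, the two factors of $D_e$ involve disjoint sets of signs. So (5) gives
$$
\mathsf E(D_e\mid w_{[S]})=0\qquad\text{if }j\notin S.\tag{8}
$$

For (i), put $R=\sum_{\tau\not\subseteq S}(w_\tau+tc_\tau)$. We must show that $\mathsf E(q_tR\mid w_{[S]},z_{[S]})=0$. The identity
$$
\mathsf E\{(w_\tau+tc_\tau)(1-tc_\tau w_\tau)\}=0\tag{9}
$$
deals with the term $p_{t,[d]}$. Terms with $T_e\not\subseteq S$ vanish on averaging over $z_e$.

Suppose then that $e=(o,j)$ has $T_e\subseteq S$. By (9), summands of $R$ with $\tau\not\subseteq o$ contribute nothing to $\mathsf E(D_eR\mid w_{[S]})$. If $j\in S$, there are no other summands. If $j\notin S$, the others add up to $\Sigma_o-\Sigma_{T_e}$ plus a constant, and they contribute nothing by (5).

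For (ii), the density of $(W_{[S]},Z_{[S]})$ is $p_{t,S}+\varepsilon^{-1}\sum_{e:T_e\subseteq S}z_e\mathsf E(D_e\mid w_{[S]})$. Here $p_{t,S}=1$. Each $e=(o,j)$ in the sum has $j\notin S$, since otherwise $\omega\subseteq o\subseteq S$. Now apply (8).

For (iii), orthonormality of the $z_e$ gives
$$
\mathsf E(q_t\pi_S\mid w_{[S]})=\lambda_Sp_{t,S}+\sum_{e=(o,j)}\lambda_o\bigl(\mathbb 1\{S=o\}-\mathbb 1\{S=o'_e\}\bigr)\mathsf E(D_e\mid w_{[S]}).
$$
The terms with $S=o'_e$ vanish by (8). If $S\in\mathcal A$, the terms with $S=o$ add up to $\lambda_S\sum_jA_{S,j}=\lambda_S(1-p_{t,S})$. ∎

#### 4.1.2. Encoding the signs in the features

Let $L$ be the smallest power of two with $L^{\ell-1}\ge8d2^dn^2$, and put $\varepsilon=\varepsilon_0L^{-s}$. Let $1/h$ be the smallest power of two such that
$$
h\le c_0\min\bigl\{(1+m)^{-1/(2\beta+|\omega|)},\,L^{-s/\beta}\bigr\}.\tag{10}
$$
We first choose $\varepsilon_0>0$ small and then $c_0>0$ small, independently of $n$, $m$ and $\lambda$. For $|t|=h^\beta/2$, (7) then gives $q_t\in[1/\Gamma,\Gamma]$, $q_t\ge1/2$ and $\lambda_S/\Gamma\le\pi_S\le\Gamma\lambda_S$.

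Let $a=h\lceil h^{\alpha\beta/d-1}\rceil$. Since $\alpha\beta\le d$, we have $h^{\alpha\beta/d}\le a\le\min(2h^{\alpha\beta/d},1)$. For $u\in(0,1]$, put
$$
b(u)=\bigl(h\lceil u/h\rceil-a\bigr)_+^\beta,\qquad\bar b=\int_0^1b(u)\,du.
$$

Our distributions $Q_{\sigma,\zeta}$ are indexed by a function $\sigma:[1/h]^\omega\to\{-1,1\}$ and by *keys* $\zeta_e:[L]^{T_e}\to\{-1,1\}$, $e\in\mathcal T$. If $\omega=\emptyset$, then $\sigma$ is a single sign. They are generated as follows.

1. Draw $U$ uniformly from $(0,1]^d$. Put $B^j=\lceil LU^j\rceil$ and $t=\frac12h^\beta\sigma(\lceil U^\omega/h\rceil)$. Given $U$, draw $(W,Z)$ with density $q_t$.

2. Given $(U,W,Z)$, draw $O$ from $\pi(Z)$ and, independently, draw $Y$ with success probability
$$
\frac12+\kappa(\Xi+t),\qquad\text{where }\ \Xi=\sum_\tau(W_\tau+1)+\sum_{j=1}^db(U^j).\tag{11}
$$
Here $\kappa>0$ is a small constant depending only on $d$. In particular, (11) lies in $[1/4,3/4]$.

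3. For each $\tau$, draw signs $(V^j_\tau)_{j\in\tau}$ uniformly, subject to their product being $W_\tau$. For each $e$, draw signs $(V_e^j)_{j\in T_e}$ uniformly, subject to their product being $\tilde Z_e=Z_e\zeta_e(B^{T_e})$. These draws are conditionally independent given steps 1 and 2.

4. Let $V^j$ collect the signs with superscript $j$. Enumerate its possible values by an injection $\iota_j$ into $\{0,\dots,G-1\}$, where $G=2^{(d+1)2^d}$. Set
$$
X^j=\frac{2\iota_j(V^j)+\phi(U^j)}{2G},\qquad\phi(u)=\frac13\Bigl(u+h\lceil u/h\rceil+\frac{\lceil Lu\rceil}L\Bigr).
$$

The coordinate $X^j$ determines $(V^j,U^j)$. Also, any proper subset of a group of signs in step 3 is uniform, whatever their product. This gives the following property.

**(E)** *The vector $X^S$ determines $(U^S,W_{[S]},\tilde Z_{[S]})$. Its conditional distribution given $(U,W,Z,Y,O)$ depends only on this triple, through a kernel that does not involve $\sigma$ or $\zeta$.*

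**Lemma 8.** *Each $Q_{\sigma,\zeta}$ belongs to the class defining $\mathcal R_{n,s}(K,\lambda)$.*

*Proof. Missingness.* For fixed keys, $Z_e$ is a function of $(V^j,B^j)_{j\in T_e}$. Thus $\mathbb P(O=o\mid X,Y)=\pi_o(Z)$ is a function of $X^o$, and $O$ has distribution $\lambda$ by Lemma 7(iii).

Distinct values of $(V^j,B^j)$ place $X^j$ in intervals separated by at least $1/(6GL)$. Choose smooth $[0,1]$-valued functions with disjoint supports, each equal to one on one of these intervals, whose derivatives up to order $s$ are $O(L^s)$. A signed sum of their tensor products extends $Z_e$ to a smooth $[-1,1]$-valued function of $x^{T_e}$, again with derivatives $O(L^s)$. Substituting into (6) preserves (7) and the identity $\sum_S\pi_S=1$. For small $\varepsilon_0$, it gives the required derivative bounds.

*Features.* Let $\nu_j$ be the law of $X^j$ when $(V^j,U^j)$ is uniform. Then $d\mu/d\nu=q_t(W,Z)\in[1/\Gamma,\Gamma]$.

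Given $r\in(0,1]$, partition $(0,1]$ into left-open dyadic intervals $I$ of a common length in $(r/2,r]$. As $1/h$ and $L$ are powers of two, $\phi$ varies by at most $|I|$ on $I$. So the image of $\{V^j=v,\,U^j\in I\}$ has diameter less than $r$ and $\nu_j$-measure at least $r/(2G)$. Every support point is in the closure of such an image. Hence Definition 3 holds when $C_{\rm L}\ge2G$.

*Anova structure.* By (E), $\eta_S(X)=\mathbb E(Y\mid U^S,W_{[S]},Z_{[S]})$. The law of $(W_{[S]},Z_{[S]})$ given $U$ depends only on $U^S$. This is clear if $\omega\subseteq S$, and follows from Lemma 7(ii) otherwise. Hence $U^{[d]\setminus S}$ is independent of the conditioning variables.

Write $t=\sum_\tau tc_\tau$ in (11), and note that $tc_\tau$ is a function of $U^\tau$. Applying Lemma 7(i) conditionally on $U$, and then averaging over $U^{[d]\setminus S}$, gives
$$
\eta_S(X)=\frac12+\kappa\Bigl\{|K_+|+d\bar b+\sum_{\tau\subseteq S}(W_\tau+tc_\tau)+\sum_{j\in S}\bigl(b(U^j)-\bar b\bigr)\Bigr\}.\tag{12}
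$$
Comparing with (1), we see that all components outside $K$ vanish. For $\tau\in K_+$ we have $f_\tau=\kappa(W_\tau+tc_\tau)$, with the additional term $\kappa(b(U^j)-\bar b)$ if $\tau=\{j\}$.

*Smoothness.* Consider two possible values $x,\tilde x$ of $X$. If their values of $V^j$ differ for some $j\in\tau$, then $\|x^\tau-\tilde x^\tau\|\ge1/(2G)$, while $|f_\tau|\le C\kappa$. Otherwise, let $\delta=\max_{j\in\tau}h\,|\lceil u^j/h\rceil-\lceil\tilde u^j/h\rceil|$. Then $\|x^\tau-\tilde x^\tau\|\ge\delta/(6G)$ and $|f_\tau(x)-f_\tau(\tilde x)|\le C\kappa\delta^\beta$. These constants depend only on $d$, so for small $\kappa$ the Hölder constant is at most one.

*Margin.* Either $\Xi=0$ or $\Xi\ge h^\beta=2|t|$. Hence $|\eta(X)-1/2|\ge\frac\kappa2\max(h^\beta,\Xi)$. The event $\{|\eta(X)-1/2|<\kappa y/2\}$ is therefore empty for $y\le h^\beta$. For $h^\beta<y\le1$, it implies $U^j\le a+y^{1/\beta}\le3y^{\alpha/d}$ for every $j$, so its probability is at most $3^dy^\alpha$. This bound is trivial for $y>1$. Thus Definition 4 holds when $C_{\rm M}\ge3^d(2/\kappa)^\alpha$. ∎

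#### 4.1.3. Proof of Proposition 5

Let $M_\sigma$ be the law of $(O,U^O,W_{[O]},Y)$, which does not depend on the keys. By Definition 1, $\mathbb P(Y=1\mid X^o,O=o)=\eta_o(X)$. By (12), this is a function of $(U^o,W_{[o]})$ in which $\sigma$ appears only through the term $\kappa tP(o)$.

If $o\in\mathcal A$, then $P(o)=0$, so Lemma 7(iii) shows that the restriction of $M_\sigma$ to $\{O=o\}$ is free of $\sigma$. The same is true if $o\not\supseteq\omega$, or if $o\in\mathcal Z$ and $|o|\le1$, because then $c_\tau=0$ for all $\tau\subseteq o$.

For each remaining pattern, $M_\sigma$ has density $\lambda_op_{t,o}\eta_o^y(1-\eta_o)^{1-y}\ge\lambda_o/8$. Suppose that $\sigma$ and $\sigma'$ differ in one entry. The two densities then differ by at most $C\lambda_oh^\beta$, and only on a set of values of $U^o$ of measure $h^{|\omega|}$. Consequently,
$$
\operatorname{KL}(M_\sigma^{\otimes n},M_{\sigma'}^{\otimes n})\le n\,\chi^2(M_\sigma,M_{\sigma'})\le Cmh^{2\beta+|\omega|}.
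$$
By (10) and Pinsker's inequality, the total variation distance is at most $1/4$ when $c_0$ is small.

Now draw all entries of the keys independently and uniformly, and let $\bar M_\sigma$ be the resulting law of the training data. The $n$ copies of $(U,W,Z,Y,O)$ are independent of the keys. With probability at least $1-|\mathcal T|n^2L^{-(\ell-1)}\ge7/8$, the $n$ values of $B^{T_e}$ are distinct for every $e$. On this event no entry of a key is used twice, so all the signs $\tilde Z_e$ in the sample are conditionally independent and uniform.

By (E), $\bar M_\sigma$ is therefore within $1/8$ in total variation of the image of $M_\sigma^{\otimes n}$ under a kernel free of $\sigma$. It follows that
$$
\operatorname{TV}(\bar M_\sigma,\bar M_{\sigma'})\le\tfrac18+\tfrac14+\tfrac18=\tfrac12.\tag{13}
$$

Let $\mathcal X_0$ be the set of feature vectors with $\Xi=0$. This set depends on neither $\sigma$ nor $\zeta$, and $\nu(\mathcal X_0)=2^{-|K_+|}a^d\ge ch^{\alpha\beta}$. At each $x\in\mathcal X_0$, we have $|2\eta(x)-1|=\kappa h^\beta$, and the Bayes label is determined by one entry of $\sigma$.

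Draw $\sigma$ uniformly as well. By (13), any classifier disagrees with the Bayes label at $x$ with probability at least $1/4$. Since $\mu\ge\nu/2$, its average excess risk is at least $\kappa h^\beta\nu(\mathcal X_0)/8\ge ch^{\beta(1+\alpha)}$. Lemma 8 and the choices of $h$ and $L$ complete the proof. ∎

### 4.2. Proof of Theorem 4

The main task is to show that $\min_w\Delta(w)\le Ch^{2\beta}$ with high probability. We construct suitable weights by repeatedly correcting their imbalance on fresh batches of data, as in the golfing scheme of Gross (2011). These weights serve only to bound the minimum, so they may depend on $Q$ and on unobserved coordinates.

Since $\mathcal P_\emptyset$ contains the constants, $\mathcal S_\emptyset$ is nonempty. Hence $nh^{2\beta}\ge\xi$ and $\emptyset\in\mathcal S_\emptyset$. Put $M=\lceil\{d+\beta(3+\alpha)\}/(2\beta)\rceil$. If $n<M$, then $h$ is bounded below and the claim is trivial. Otherwise, choose disjoint batches $I_1,\dots,I_M\subseteq[n]$ of size $n'=\lfloor n/M\rfloor$. Fix $x_0\in\mathcal X=\operatorname{supp}(\nu)$.

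*Step 1: a reproducing formula.* Partition $\operatorname{supp}(\nu_j)$ into the Voronoi cells of a maximal $h$-separated subset. Each cell has diameter at most $2h$ and measure at least $h/(2C_{\rm L})$. With $E_j(u)$ denoting the cell containing $u$, put
$$
H_\omega(x,y)=\prod_{j\in\omega}\Bigl\{\frac{\mathbb 1\{y^j\in E_j(x^j)\}}{\nu_j(E_j(x^j))}-1\Bigr\}.
$$
Then
$$
|H_\omega|\le Ch^{-|\omega|},\qquad\int|H_\omega(x,y)|\,d\nu(y)\le2^d.\tag{14}
$$

Let $\mathcal V$ be the space of functions $v$ on $\mathcal X\times\mathcal S$ of the form (4) whose components $v_\tau$ are constant on products of cells. The integral $\int H_\omega(x,y)v_\tau(y^\tau)\,d\nu(y)$ vanishes unless $\omega\subseteq\tau$, and its sum over $\omega\subseteq\tau$ is $v_\tau(x^\tau)$. Therefore
$$
v(x,o)=\sum_{\omega\in K}\int H_\omega(x,y)\,v(y,o)\,d\nu(y),\tag{15}
$$
and, as a function of $o$, the term indexed by $\omega$ is the restriction of a member of $\mathcal P_\omega$.

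Choose a linear map $\mathbb R^{\mathcal S_\omega}\to\mathcal P_\omega$ that is a right inverse of restriction to $\mathcal S_\omega$ on the range of that restriction. Let $\Lambda_{\omega,o}$, $o\in\mathcal S_\omega$, be the images of the unit vectors. For $P\in\mathcal P_\omega$, the difference $P-\sum_{o\in\mathcal S_\omega}P(o)\Lambda_{\omega,o}$ vanishes on $\mathcal S_\omega$, and so on $\mathcal S$ by hypothesis. As there are finitely many configurations, we may assume that $|\Lambda_{\omega,o}|\le C$.

Define $\varphi_{\omega,o,y}(x,S)=\Lambda_{\omega,o}(S)H_\omega(x,y)$, which belongs to $\mathcal V$. For a finitely supported signed measure $\rho$ on $\mathcal X\times\mathcal S$, with total variation norm $\|\rho\|$, put
$$
F^\rho_{\omega,o}(y)=\rho(\varphi_{\omega,o,y}),\qquad\mathcal N(\rho)=\sum_{\omega\in K}\sum_{o\in\mathcal S_\omega}h^{|\omega|}\int(F^\rho_{\omega,o})^2\,d\nu.
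$$
Interpolating each term of (15) gives, for $v\in\mathcal V$,
$$
\rho(v)=\sum_{\omega\in K}\sum_{o\in\mathcal S_\omega}\int F^\rho_{\omega,o}(y)\,v(y,o)\,d\nu(y).\tag{16}
$$
By (14), $|F^\rho_{\omega,o}|\le Ch^{-|\omega|}\|\rho\|$ and $\int|F^\rho_{\omega,o}|\,d\nu\le C\|\rho\|$. Together with (16) and the Cauchy–Schwarz inequality, this gives
$$
\mathcal N(\rho)\le C\|\rho\|^2,\qquad|\rho(v)|\le Ch^{-d/2}\mathcal N(\rho)^{1/2}\|v\|_\infty.\tag{17}
$$

*Step 2: correcting the imbalance.* Let $\varpi_o=\pi_o\,d\mu/d\nu\ge\lambda_o/\Gamma^2$. Define
$$
\Psi^\rho(y,o)=\sum_{\omega:\,o\in\mathcal S_\omega}\frac{F^\rho_{\omega,o}(y)}{\varpi_o(y)}
$$
for $o\in\mathcal S\setminus\{\emptyset\}$, and $\Psi^\rho(y,o)=0$ otherwise. The function $F^\rho_{\emptyset,\emptyset}$ is constant, so (16) becomes
$$
\rho(v)=F^\rho_{\emptyset,\emptyset}\,v(x_0,\emptyset)+\mathbb E\{\Psi^\rho(X,O)\,v(X,O)\}.\tag{18}
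$$
For nonempty $o\in\mathcal S_\omega$, we have $n'\varpi_o\ge ch^{-2\beta-|\omega|}$. Thus, for some constant $C_1$,
$$
\frac{|\Psi^\rho|}{n'}\le C_1h^{2\beta}\|\rho\|,\qquad\mathbb E|\Psi^\rho|\le C_1\|\rho\|,\qquad\frac{\mathbb E(\Psi^\rho)^2}{n'}\le C_1h^{2\beta}\mathcal N(\rho).\tag{19}
$$

Start from $\rho_0=\delta_{(x_0,[d])}$. For $l=1,\dots,M$, set $w_i=\Psi^{\rho_{l-1}}(X_i,O_i)/n'$ for $i\in I_l$, and
$$
\rho_l=\rho_{l-1}-F^{\rho_{l-1}}_{\emptyset,\emptyset}\,\delta_{(x_0,\emptyset)}-\sum_{i\in I_l}w_i\,\delta_{(X_i,O_i)}.
$$
Let $w_0=\sum_lF^{\rho_{l-1}}_{\emptyset,\emptyset}$, and give unused cases weight zero. Then $\operatorname{Bias}(w)=\sup_{g\in\mathcal G}|\rho_M(g)|$.

Condition on the batches before $I_l$, and write $\mathbb E_l$ for the conditional expectation. By (18), $\rho_l(v)$ is a centred average of $n'$ independent variables for each $v\in\mathcal V$. Hence
$$
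\mathbb E_l\,\rho_l(v)^2\le\frac1{n'}\,\mathbb E_l\bigl\{\Psi^{\rho_{l-1}}(X,O)^2\,v(X,O)^2\bigr\}.
$$
Take $v=\varphi_{\omega,o,y}$ and integrate over $y$. By (14), $\int\varphi_{\omega,o,y}^2\,d\nu(y)\le Ch^{-|\omega|}$ pointwise. So (19) gives
$$
\mathbb E_l\,\mathcal N(\rho_l)\le Ch^{2\beta}\mathcal N(\rho_{l-1}).
$$
It follows that $\mathbb E\mathcal N(\rho_M)\le Ch^{2\beta M}$. By Markov's inequality and the choice of $M$, we have $\mathcal N(\rho_M)\le h^{d+2\beta}$ except with probability at most $Ch^{\beta(1+\alpha)}$.

The first two bounds in (19) and Chernoff's inequality show that $\sum_{i\in I_l}|w_i|\le2C_1\|\rho_{l-1}\|$, except with conditional probability at most $\exp(-h^{-2\beta}/3)$. Outside all these exceptional events, induction gives $\max_l\|\rho_l\|\le C$. Hence
$$
\frac{w_0^2}n+\sum_{i\ge1}w_i^2\le\frac Cn+\max_{i\ge1}|w_i|\sum_{i\ge1}|w_i|\le Ch^{2\beta}.
$$
For $g\in\mathcal G$, freezing each component at one point of each product of cells gives $v\in\mathcal V$ with $\|v\|_\infty\le2^d$ and $\|g-v\|_\infty\le Ch^\beta$. By (17),
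$$
|\rho_M(g)|\le Ch^\beta\|\rho_M\|+|\rho_M(v)|\le Ch^\beta.
$$
So, for some $C_2$, the event $A=\{\Delta(\hat w)\le C_2h^{2\beta}\}$ satisfies $\mathbb P(A^c)\le Ch^{\beta(1+\alpha)}$, uniformly in $x_0\in\mathcal X$.

*Step 3: the excess risk.* Let $g^*(x,o)=\eta_o(x)$. Inverting (1) shows that $|f_\tau|\le2^d$ almost surely, so $g^*/C\in\mathcal G$ for a suitable version. The weights $\hat w$ and the event $A$ are functions of $(O_i,X_i^{O_i})_{i\in[n]}$. Given these variables, the labels are independent with means $g^*(X_i,O_i)$, by Definition 1. Also $\mathbb E\bar Y=g^*_\emptyset$. On $A$,
$$
|\hat\eta(x_0)-\eta(x_0)|\le Ch^\beta+\Bigl|\sum_{i\ge1}\hat w_i\{Y_i-g^*(X_i,O_i)\}\Bigr|+Ch^\beta\sqrt n\,|\bar Y-g^*_\emptyset|.
$$
Apply Hoeffding's inequality conditionally to the second term and unconditionally to the third. With $\delta=C_3h^\beta$ for a large constant $C_3$, we obtain
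$$
\mathbb P\bigl(A\cap\{|\hat\eta(x_0)-\eta(x_0)|\ge y\delta\}\bigr)\le4e^{-2y^2},\qquad y\ge1.
$$
Disagreement with the Bayes label at $x_0$ implies $|\hat\eta(x_0)-\eta(x_0)|\ge|\eta(x_0)-1/2|$. As in Audibert and Tsybakov (2007), split $\mathcal X$ according to the dyadic size of $|\eta-1/2|/\delta$. Fubini's theorem and Definition 4 give
$$
\mathbb E\,\mathcal E(\hat C_{\rm BAW})\le Ch^{\beta(1+\alpha)}+2C_{\rm M}\delta^{1+\alpha}+8C_{\rm M}\sum_{i\ge0}(2^{i+1}\delta)^{1+\alpha}e^{-2\cdot4^i}\le Ch^{\beta(1+\alpha)}.\qquad∎
$$

### 4.3. Proofs of Theorems 1–3

We need two elementary facts about the slices $\{y\in\{0,1\}^N:\sum_jy^j=\ell\}$ of the Boolean cube. The first is the symmetrisation argument of Minsky and Papert (1969). See Venkitesh (2022) for a general study of closures of unions of slices.

**Lemma 9.** *Let $R$ be a multilinear polynomial of degree at most $D$ on $\{0,1\}^N$. Suppose that it vanishes on $D+1$ distinct slices with $0\le\ell\le N-1$. Then (i) $R(1,\dots,1)=0$; and (ii) if all these slices have $\ell\ge D-1$, then $R=0$.*

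*Proof.* The average of $R$ over slice $\ell$ is a polynomial in $\ell$ of degree at most $D$. It has $D+1$ zeros, so every slice average is zero. This proves (i).

For (ii), use induction on $D$, the case $D=0$ being clear. Interchanging coordinates $i$ and $j$ changes $R$ by $(y^i-y^j)R'$, where $R'$ has degree at most $D-1$ in the other $N-2$ variables. For each given $\ell\ge1$, $R'$ vanishes on slice $\ell-1$.

If $D=1$, then $R'$ is constant and some given $\ell$ is positive, so $R'=0$. If $D\ge2$, omitting the largest $\ell$ leaves $D$ slices with indices in $[D-2,N-3]$, so $R'=0$ by induction. Thus $R$ is symmetric, and it equals its slice averages, which vanish. ∎

When $K=K_k$ and $|\omega|=r$, the members of $\mathcal P_\omega$ are the products of $\mathbb 1\{\omega\subseteq o\}$ with polynomials of degree at most $k-r$ in the other $d-r$ indicators. The supersets of $\omega$ of size $\ell$ form slice $\ell-r$ in these variables.

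*Proof of Theorem 1.* For the lower bound, fix $r\in[k]$ and let $\omega=[r]$. Let $J$ index the $k-r$ largest of $n_r,\dots,n_{d-1}$, and let $\mathcal Z=\{o\supseteq\omega:|o|\in J\}$. The polynomial
$$
\mathbb 1\{\omega\subseteq o\}\prod_{\ell\in J}(|o|-\ell)
$$
belongs to $\mathcal P_\omega$, vanishes on $\mathcal Z\cup\{\emptyset\}$, and is nonzero at $[d]$.

If $J$ is nonempty, then $k\ge2$, so $K_k$ contains every pair. For $o\in\mathcal Z$, replacing any $j\in o$ by a feature outside $o$ gives a pattern of the same probability. Hence the members of $\mathcal Z$ of size at least two are $1$-flexible. Also $n\,\mathbb P(O\supseteq\omega,\,O\notin\mathcal Z)\le dN_r$. Proposition 5, with $s=0$ and $\ell=2$, now gives (3).

For the upper bound, let $h=\max_{r\in[k]}(1+N_r)^{-1/(2\beta+r)}$. If some $N_r<1$, then $h\ge1/2$ and the claim is trivial. Otherwise, $N_rh^{2\beta+r}\ge1/2$ for all $r\in[k]$. Let $r_0$ be the largest $r\in[k]$ with $n_dh^{2\beta+r}\ge1/4$, or zero if there is none. Put
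$$
J_r=\{\ell:\ r\le\ell\le d-1,\ n_\ell h^{2\beta+r}\ge1/4\},\qquad r\in[k],
$$
and $J_{k+1}=\emptyset$. These sets decrease in $r$, and $|J_r|\ge k-r+1$ for $r>r_0$. We apply Theorem 4 with $\xi=2^{-d-2}$ and
$$
\mathcal S=\{\emptyset,[d]\}\cup\{o:|o|\in J_{r_0+1}\}.
$$
Fix $\omega\in K_k$ and write $r=|\omega|$. Patterns not containing $\omega$ lie in $\operatorname{cl}_\omega(\mathcal S_\omega)$ automatically.

Suppose first that $r\le r_0+1$. Every member of $\mathcal S\setminus\{[d]\}$ containing $\omega$ then belongs to $\mathcal S_\omega$. For the empty pattern, this uses $nh^{2\beta}\ge N_1h^{2\beta+1}\ge1/2$. If $r\le r_0$ and $r_0\ge1$, then $[d]\in\mathcal S_\omega$ too. Otherwise, $r=r_0+1$ or $r=r_0=0$. Lemma 9(i), applied to the sizes in $J_r$ or $J_1\cup\{0\}$ respectively, gives $[d]\in\operatorname{cl}_\omega(\mathcal S_\omega)$.

Suppose next that $r\ge r_0+2$. Each $\ell\in J_r$ has $\ell\ge2$ and $n_\ell>0$, so $\ell\ge k-1$ by assumption. By Lemma 9(ii), with $D=k-r$, the only member of $\mathcal P_\omega$ vanishing on $\mathcal S_\omega$ is zero.

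In both cases $\mathcal S\subseteq\operatorname{cl}_\omega(\mathcal S_\omega)$, and Theorem 4 gives the result. ∎

*Proof of Theorem 2.* For the upper bound in (i), take $\mathcal S=\mathcal O\cup\{\emptyset,[d]\}$, $h=n^{-1/(2\beta+k)}$ and $\xi=\min_{o\in\mathcal O}\lambda_o$. A member of $\mathcal P_\omega\subseteq\mathcal P_\emptyset$ that vanishes on $\mathcal S_\omega$ vanishes on $\mathcal O\cup\{\emptyset\}$, and hence at $[d]$. So Theorem 4 applies. The lower bound is Proposition 5 with $|\omega|=k$, $\mathcal Z$ empty, $s=0$ and $\ell=2$.

For (ii), apply Proposition 5 with $\omega=\emptyset$, $\mathcal Z=\mathcal O$, $s=0$ and $\ell=2$, so that $m=0$.

For (iii), if $|O|$ takes at least $k$ nonzero values, then $\mathcal O\cup\{\emptyset\}$ contains $k+1$ slices, and (i) applies by Lemma 9(i). If it takes fewer, then $N_1=0$ and (3) bounds the risk away from zero. ∎

*Proof of Theorem 3.* Take $\omega=\emptyset$ and $\mathcal Z=\{o:|o|=\ell\}$. The polynomial $|o|(|o|-\ell)$ lies in $\mathcal P_\emptyset$, vanishes on $\mathcal Z\cup\{\emptyset\}$, and is nonzero at $[d]$. Every member of $\mathcal Z$ is $1$-flexible, and $m=0$. The result follows from Proposition 5. ∎
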